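# How Many Experts Should Be Active? A Tight log M Law for Worst-Case SGD with Gaussian-Like Routing Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture-of-Experts (MoE) layer sends each token to $K$ of its $M$ experts. A recent analysis bounds the training error by $O((1+M/K)/\sqrt T)$ after $T$ iterations and leaves open how the best $K$ grows with $M$. We answer this question for the worst-case stationarity error of constant-step stochastic gradient descent (SGD). We assume smooth model components and leading routing scores that are no more crowded than Gaussian scores. For one MoE layer, $K\ge3$ and large $M$ and $T$, the best rate over all top-$K$ gates is
$$\Theta\!\left(\frac{1+(\log M)/K}{\sqrt T}\right).$$
An explicit gate attains this rate. The lower bound holds for every normalized weighting of the top $K$ experts and every score-dependent surrogate Jacobian, including biased ones. Under a large fixed budget of FLOPs, $K\asymp\log M$ is optimal up to a constant factor at any depth, provided the residual scales have bounded sum. If the experts account for a constant fraction of the cost, every optimal $K$ is $\Theta(\log M)$.

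## 1. Introduction

Sparse MoE models gain capacity by adding experts while evaluating only a few of them on each token (Shazeer et al., 2017; Fedus et al., 2022). The number $K$ of active experts sets the price of an iteration. It also affects how many iterations are needed, so the cheapest iteration need not give the cheapest training run.

The paper *Rethinking Convergence in MoE Training: The Role of Routing Sparsity*, cited below as Rethinking (2026), formulates this trade-off in terms of stochastic optimization. It gives the bound $O((1+M/K)/\sqrt T)$, which becomes $O(\sqrt{K/R}+M/\sqrt{KR})$ under a budget of $R$ FLOPs. It closes by asking how the optimal $K^*$ scales with $M$.

There are two obstacles to an answer. First, the loss jumps when a token changes experts, and that analysis needs its bounds on these jumps to be summable along the trajectory. Second, minimizing an upper bound does not locate the optimum. One must show that small $K$ is slower however the gate is designed.

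We address both obstacles for smooth models. Our results involve a parameter $\lambda$, the inverse spacing of the leading scores. For Gaussian scores, $\lambda^2\asymp\log M$.

- **Upper bound.** For $K\ge3$ we construct a top-$K$ gate for which backpropagation is unbiased. With one layer, SGD converges at rate $O((1+\lambda^2/K)/\sqrt T)$. For $K\ge\lambda^2$ and residual scales summing to at most one, the rate is $O(1/\sqrt T)$ uniformly in $M$ and in the depth.
- **Lower bound.** For $1\le\lambda\le M^{1/8}$ and large $T$, no top-$K$ gate, surrogate Jacobian and constant step size beat $(1+\lambda^2/K)/\sqrt T$ in the worst case. All three may be tuned to $T$.
- **Optimal sparsity.** In the same setting, $K\asymp\lambda^2$ is compute-optimal up to constants, and every $K=o(\lambda^2)$ loses an unbounded factor. At the Gaussian spacing, this is the $\log M$ law.

## 2. Related Works

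**Convergence of MoE training.** Rethinking (2026) is the closest work, and we adopt its error criterion and cost model. Its assumptions and ours are not nested. It studies softmax weights on a finite dataset, whereas we optimize over the weights and assume that scores are spread out. Chen et al. (2022) use gating noise to smooth top-1 routing on clustered data. Gong et al. (2026) prove an $O(1/\sqrt T)$ bound for one layer with sampled subsets and policy gradients, expressed through variance and smoothness constants. Fu et al. (2026) analyze expert training under a frozen router. We know of no earlier matching bounds in $K$ and $M$ for SGD through top-$K$ routing.

**Choosing the sparsity.** Clark et al. (2022) and Abnar et al. (2025) fit empirical scaling laws. Mayaki (2026) derives compute allocations from generalization bounds, and Ghosh et al. (2026) give minimax statistical rates. Our subject is the optimization error.

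**Continuous gates.** Tran Huu et al. (2026) study routing discontinuities and remove them by activating extra experts near ties. Other relaxations include those of Hazimeh et al. (2021), Sander et al. (2023) and Wang et al. (2025). Our gate keeps the hard cap of $K$ experts and combines three known ideas:

- weights that vanish at the selection boundary (Dudani, 1976);
- squared positive parts, as in entmax (Peters et al., 2019);
- a $\chi^2$-robust average (Duchi & Namkoong, 2021), which we use as a threshold.

**Tools.** The last step of our upper bound is the descent argument of Ghadimi & Lan (2013). The factor $\sqrt{\log M}$ is familiar from Gaussian anti-concentration (Chernozhukov et al., 2015). General lower bounds for nonconvex stochastic optimization (Drori & Shamir, 2020; Arjevani et al., 2023) take smoothness and variance as given. Here we must show that routing forces both to be large for every gate.

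## 3. Problem Formulation

### 3.1. Forward Computation

Let $M\ge4$. Write $g_{(1)}\ge\dots\ge g_{(M)}$ for the ordered entries of a score vector $g\in\mathbb R^M$.

**(1) Gating.** A *top-$K$ gate* is a measurable map $\pi$ from $\mathbb R^M$ to the probability simplex. It has at most $K$ nonzero entries, and $\pi_m(g)=0$ whenever $g_m<g_{(K)}$. Softmax over the top $K$ scores is one example.

**(2) Layers.** A token $x\sim\mathcal D$ includes its label and any gating noise. With parameters $w$ and $h_0=0$, the $N$ layers compute
$$h_n=h_{n-1}+\alpha_n\sum_{m=1}^M\pi_m(g_n)\,E_{n,m}(w,h_{n-1},x),\qquad g_n=g_n(w,h_{n-1},x).$$
The residual scales satisfy $\alpha_n\ge0$ and $\sum_n\alpha_n\le1$. A shared component can be added to every expert, since the weights sum to one. An unscaled network fits this form with $\alpha_n=1/N$ and experts multiplied by $N$, in which case our constants depend on $N$.

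**(3) Loss.** With a regularizer $\Omega$, set
$$f(w,x)=\ell(w,h_N,x)+\Omega(w),\qquad F(w)=\mathbb Ef(w,x).$$

### 3.2. SGD for Training MoE

A *router* is a pair $(\pi,J)$, where $\pi$ is a top-$K$ gate and $J(g)$ is any measurable $M\times M$ matrix function. The backward pass applies the chain rule with $J$ in place of the Jacobian of $\pi$ and returns $\widehat\nabla f$. Ordinary backpropagation and straight-through rules are special cases.

Starting from $w^0=0$, SGD draws $B$ independent tokens per iteration and sets
$$w^{t+1}=w^t-\frac\eta B\sum_{i=1}^B\widehat\nabla f(w^t,x_{t,i}).$$
Its *error* is $\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2$. We count the error as infinite if the gradient does not exist, but no proof uses this convention.

## 4. Convergence Analysis

### 4.1. Motivations

The following heuristic explains the scale of the results. The leading entries of a standard Gaussian vector are spaced on the scale $1/\sqrt{\log M}$. A perturbation of unit Euclidean norm can move $K$ scores by $1/\sqrt K$ each. If $K\ll\log M$, a perturbation of norm about $\sqrt{K/\log M}$ therefore replaces most of the active set.

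Every top-$K$ gate must transfer its weight within that distance. This suggests that curvature and gradient variance both reach order $(\log M)/K$. Additional active experts then pay for themselves until $K\asymp\log M$.

### 4.2. Convergence Rate under Sparse Routing

Fix $b\ge2$. Throughout, $c$ and $C$ are positive constants that depend only on $b$ and may change from line to line.

**Assumption 1 (smooth components).** For every $x$, the maps $g_n$, $E_{n,m}$ and $\ell$ are $C^2$ in $(w,h)$. Their first and second derivatives have Euclidean operator norm at most $b$, and $\|E_{n,m}\|\le b$. The gradient of $\Omega$ is $b$-Lipschitz. For every gate, $F$ is finite and $F(0)-\inf F\le b$.

For $4\le k\le M$, define the *margin*
$$\gamma_k(g)=g_{(i)}-g_{(k+1-i)},\qquad i=\lfloor k/4\rfloor .$$
This is essentially the interquartile range of the top $k$ scores.

**Assumption 2 (score spacing).** For every gate, every $w$, every layer $n$ and all $4\le k\le M$,
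$$\mathbb E\big[\gamma_k(g_n)^{-2}\mid\gamma_k(g_1),\dots,\gamma_k(g_{n-1})\big]\le\lambda^2 .$$

No gap between the $K$-th and $(K+1)$-th scores is required. Tokens may keep changing experts throughout training.

**Proposition 1.** *There is a universal $\kappa\ge1$ with the following property. Suppose that, given the earlier scores and possibly other information, the entries of each $g_n$ are independent Gaussians with arbitrary means and variances at least one. Then Assumption 2 holds with $\lambda^2=\kappa\log M$. Conversely, for large $M$, standard Gaussian scores require $\lambda^2\ge(\log M)/18$.*

*Proof.* See Appendix A.

In particular, Assumption 2 holds for any network that adds fresh standard Gaussian noise to its scores in each layer.

Let $\mathcal P$ be the class of problems satisfying both assumptions, with given $M,N,b,\lambda$ and arbitrary dimensions. The class does not depend on $K$. Define
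$$\operatorname{Err}(K,T)=\inf_{(\pi,J),\ \eta>0}\ \sup_{\mathcal P}\ \frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2,\qquad \Lambda=1+\frac{\lambda^2}K .$$

We now define our gate. For $K\ge3$, put $k=\min\{K+1,M\}$ and
$$P_k=\Big\{p\ge0:\ \sum_mp_m=1,\ \|p\|_2^2\le\tfrac1k\Big\},\qquad \tau(g)=\max_{p\in P_k}\langle p,g\rangle,$$
$$\pi^\star_m(g)=\frac{(g_m-\tau(g))_+^2}{\sum_j(g_j-\tau(g))_+^2}.\tag{1}$$
If the denominator vanishes, give all weight to one highest score and set $J=0$.

The uniform distribution on the top $k$ indices lies in $P_k$. Hence $\tau\ge g_{(k)}$, and $\pi^\star$ is a top-$K$ gate. Its Jacobian has nonzero rows only at active experts, so neither pass evaluates more than $K$ experts.

**Theorem 1 (upper bound).** *Let Assumptions 1 and 2 hold, $3\le K\le M$ and $T\ge B$. Use the gate (1) with $J=D\pi^\star$, and put*
$$Q=\min\big\{(C\Lambda)^N,\ e^{C\sqrt\Lambda}\big\}.$$
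*Then $\nabla F$ exists and is $Q$-Lipschitz. Backpropagation is unbiased and has variance at most $Q$. With $\eta=\sqrt{B/T}/Q$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|^2\le\frac{(2b+1)Q}{\sqrt{BT}} .$$

*Proof.* See Appendices B and C.

**Remark 1.** Here $F$ is the loss of the sparse network itself, and the bound has no term for routing changes. The gate is singular only where the top $k$ scores all tie. Along any fixed segment in parameter space, almost every token avoids such ties.

**Theorem 2 (lower bound).** *Let $1\le\lambda\le M^{1/8}$, $1\le K\le M$ and $T\ge Be^{C\sqrt\Lambda}$. For every router and every $\eta>0$, some problem in $\mathcal P$ with one trainable parameter and differentiable $F$ satisfies*
$$\frac1T\sum_{t<T}\mathbb E\,F'(w^t)^2\ge\frac{c\,\Lambda}{\sqrt{BT}} .$$

*Proof.* See Appendix D.

**Remark 2.** The hard layer starts from Gaussian scores, conditioned on an event of probability at least $1/2$, and shifts $O(K)$ of them. The trainable parameter lies outside the experts. The theorem therefore also covers the algorithm of Rethinking (2026), which normalizes expert updates by their loads.

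**Corollary 1.** *Under the conditions of Theorem 2, let $K\ge3$. If $N=1$, or if $K\ge\lambda^2$ and $N$ is arbitrary, then*
$$\operatorname{Err}(K,T)=\Theta\!\left(\frac{1+\lambda^2/K}{\sqrt{BT}}\right).$$

*Proof.* In both cases $Q\le C\Lambda$, so the two theorems match. ∎

### 4.3. Performance-Cost Trade-off

Charge $r(K)=r_0+KNr_e$ FLOPs per token. Here $r_e$ is the cost of one expert, and $r_0\ge0$ covers gates and shared components. Under a budget $R$, the error is
$$\mathcal E(K)=\operatorname{Err}\big(K,\lfloor R/(B\,r(K))\rfloor\big).$$

**Theorem 3 (optimal number of active experts).** *Let $1\le\lambda\le M^{1/8}$, $R\ge B^2r(M)e^{C\lambda}$ and $K_0=\max\{3,\lceil\lambda^2\rceil\}$. At every depth $N$, we have $\mathcal E(K_0)=\Theta(\sqrt{r(K_0)/R})$ and*
$$\frac{\mathcal E(K)}{\mathcal E(K_0)}\ge
\begin{cases}c\sqrt{K_0/K},&1\le K\le K_0,\\[2pt] c\sqrt{r(K)/r(K_0)},&K_0\le K\le M.\end{cases}\tag{2}$$
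*Thus $K_0$ is optimal up to a constant factor, and every minimizer $K^*$ of $\mathcal E$ satisfies*
$$c\lambda^2\le K^*\le C\Big(\lambda^2+\frac{r_0}{Nr_e}\Big).$$

*Proof.* See Appendix E.

**Corollary 2 (the $\log M$ law).** *Take the Gaussian spacing $\lambda^2=\kappa\log M$, with $M$ large and $R$ as in Theorem 3. If $r_0=O(Nr_e\log M)$, then*
$$K^*=\Theta(\log M).$$
*If moreover $N=1$ and $r(K)\asymp K$, then for all $3\le K\le M$,*
$$\mathcal E(K)=\Theta\!\left(\sqrt{\frac KR}+\frac{\log M}{\sqrt{KR}}\right).$$

*Proof.* Substitute $\lambda^2=\kappa\log M$ into Theorem 3 and Corollary 1. ∎

**Remark 3.** In this setting, both simple ways of scaling an MoE lose an unbounded factor. Keeping $K$ fixed loses at least order $\sqrt{\log M}$ in error. Keeping $K/M$ fixed loses at least order $\sqrt{M/\log M}$.

## 5. Conclusion

For smooth MoE models trained by constant-step SGD, the spacing of the leading scores determines the worst-case optimal sparsity. Gaussian spacing calls for order $\log M$ active experts, and no reweighting of the selected experts changes this order.

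The results have several limits:

- They measure stationarity of each gate's own objective, not final loss.
- They are worst-case statements, with the step size chosen for the class.
- The upper bound is for the gate (1), not for softmax weights.
- The lower bound does not cover adaptive optimizers, step-size schedules, or routers that perturb the given ranking.
- For $N\ge2$ and $K\ll\lambda^2$, the two bounds do not match, although they suffice to locate $K^*$.

We report no experiments.

## A. Proof of Proposition 1

Let $I(s)=s\sqrt{1+\log(1/s)}$. This function increases on $(0,1]$ and satisfies $I(s)\le2I(s/2)$.

**Lemma 1.** *Let $g_1,\dots,g_M$ be independent. Suppose each $g_m$ has survival function $S_m$ and a density bounded by $\beta I(S_m)$. Then $\mathbb E\gamma_k(g)^{-2}\le C\beta^2\log M$ for $4\le k\le M$, with $C$ universal.*

*Proof.* Put $i=\lfloor k/4\rfloor$, $j=k-i$ and $L_m=-\log S_m$. The variables $L_m(g_m)$ are independent standard exponentials. Let $L_*$ be their maximum. By hypothesis, $L_m'\le\beta\sqrt{1+L_m}$.

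Condition on the set of the top $j$ indices and on all other scores. For $m$ in this set, the variables $X_m=L_m(g_m)-L_m(g_{(j+1)})$ are independent standard exponentials. Also,
$$X_m\le\beta\sqrt{1+L_*}\,(g_m-g_{(j+1)}).$$
Hence $\gamma_k\ge X/(\beta\sqrt{1+L_*})$, where $X$ is the $i$-th largest $X_m$.

Since $j\ge3i$, we have $j-i+1\ge\max\{3,j/2\}$. For $t\le1/4$, a union bound gives
$$\Pr(X\le t)\le2^jt^{j-i+1}\le(4t)^3 .$$
Thus $\mathbb EX^{-5/2}\le C$. By Hölder's inequality,
$$\mathbb E\gamma_k^{-2}\le\beta^2\,\|1+L_*\|_{L^5}\,\|X^{-2}\|_{L^{5/4}}\le C\beta^2\log M.\qquad∎$$

Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and tail. The standard bounds $\varphi(t)/\bar\Phi(t)\le1+t_+$ and $t_+^2\le2\log(1/\bar\Phi(t))$ give
$$\varphi\le2I(\bar\Phi).\tag{3}$$
Shifting the mean or increasing the variance preserves this inequality. Applying Lemma 1 conditionally proves the first claim.

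For the converse, let $g$ be standard Gaussian and $M$ large. Then $g_{(4)}\ge\sqrt{\log M}$ with probability at least $1/2$. Given $g_{(4)}=t>0$, the three larger scores are independent Gaussians conditioned to exceed $t$, each with mean excess at most $1/t$. So $\gamma_4$ has conditional mean at most $3/t$. Jensen's inequality gives $\mathbb E\gamma_4^{-2}\ge(\log M)/18$. ∎

## B. Regularity of the Gate

For a $C^1$ map with locally Lipschitz derivative, $\|D^2\cdot\|$ denotes the pointwise Lipschitz constant of the derivative. The usual chain-rule and product-rule bounds hold for this quantity.

Put $d(g)=(g-\tau(g)\mathbf 1)_+$ and $\rho=\|d\|_2$. The vector $d$ has fewer than $k$ nonzero entries.

**Lemma 2.** *We have $\rho\ge\sqrt k\,\gamma_k/17$. On $\{\rho>0\}$, the gate $\pi^\star$ is $C^1$ with locally Lipschitz derivative. With the $\ell_2$ norm on scores and the $\ell_1$ norm on weights,*
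$$\|D\pi^\star\|\le8/\rho,\qquad\|D^2\pi^\star\|\le96/\rho^2 .$$

*Proof.* **The margin.** Let $p\in P_k$ attain $\tau(g)$. Put $i=\lfloor k/4\rfloor\ge k/7$ and $j=k-i$. Clearly $g_{(i)}-\tau\le\rho/\sqrt i$.

By Cauchy–Schwarz, $p$ gives the top $j$ indices mass at most $\sqrt{j/k}\le13/14$. Since $\sum_mp_m(g_m-\tau)=0$,
$$\tfrac1{14}(\tau-g_{(j+1)})\le\sum_mp_m(\tau-g_m)_+=\langle p,d\rangle\le\rho/\sqrt k .$$
Adding the two bounds gives $\gamma_k\le(\sqrt7+14)\rho/\sqrt k\le17\rho/\sqrt k$.

**The threshold.** Suppose $\rho(g)>0$, and let $p'$ attain $\tau(g')$. We claim that
$$\|p-p'\|\le\frac{2\|g-g'\|}{\sqrt k\,\rho(g)} .\tag{4}$$
If $k=M$, then $P_k$ is a single point and there is nothing to prove.

Otherwise Slater's condition holds. The optimality conditions give $\nu\ge0$ and $\vartheta\in\mathbb R$ with $\nu p=(g-\vartheta\mathbf 1)_+$. Then $\tau=\vartheta+\nu\|p\|^2\ge\vartheta$, so $\nu\|p\|\ge\rho>0$. By complementary slackness, $\|p\|^2=1/k$, and hence $\nu\ge\sqrt k\rho$. Since $\|p'\|\le\|p\|$,
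$$\langle g,p-p'\rangle=\langle g-\vartheta\mathbf 1,p-p'\rangle\ge\nu\langle p,p-p'\rangle\ge\tfrac\nu2\|p-p'\|^2 .$$
Also $\langle g',p-p'\rangle\le0$. Subtracting proves (4).

Taking $g'=g$ shows that the maximizer is unique. The support function $\tau$ is therefore differentiable at $g$, with $\nabla\tau=p$.

**The weights.** Let $y_m=d_m^2$. Then $Dy[v]_m=2d_m(v_m-\langle p,v\rangle)$. Since $|\langle p,v\rangle|\le\|v\|/\sqrt k$, we get $\|Dy\|\le4\rho$.

Take $g,g'$ in $\{\rho>0\}$. Then
$$(Dy(g)-Dy(g'))[v]_m=2(d_m-d_m')(v_m-\langle p,v\rangle)+2d_m'\langle p'-p,v\rangle .$$
The first term is supported on at most $2k$ indices, and $\tau$ is $k^{-1/2}$-Lipschitz. By Cauchy–Schwarz, its $\ell_1$ norm is at most $2(1+\sqrt2)^2\|g-g'\|\|v\|$. By (4) with the two points exchanged, the second term has $\ell_1$ norm at most $4\|g-g'\|\|v\|$. So $Dy$ is $16$-Lipschitz.

Finally, $\pi^\star=y/\sum_my_m$ and $\sum_my_m=\rho^2$. In $\ell_1$, this normalization has first derivative at most $2/\rho^2$ and second derivative at most $4/\rho^4$. The chain rule gives both bounds. ∎

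## C. Proof of Theorem 1

**Derivative bounds.** Put $q_n=1+1/(\sqrt k\,\gamma_k(g_n))$. Since $k\ge K$, Assumption 2 bounds the conditional second moment of $q_n$ by $2\Lambda$.

Suppose all $q_n$ are finite. By Lemma 2 and Assumption 1, the layer map $(w,h_{n-1})\mapsto(w,h_n)$ has first derivative at most $A_n=1+C\alpha_nq_n$ and second derivative at most $C\alpha_nq_n^2$. For $f_0=f-\Omega$, the chain rule gives
$$\|\nabla f_0\|\le b\prod_nA_n,\qquad\|D^2f_0\|\le b\prod_nA_n^2+C\sum_n\alpha_nq_n^2\prod_{j\ne n}A_j^2 .$$

Take conditional expectations from the last layer to the first. Each $A_j^2$ contributes at most $(1+C\alpha_j\sqrt\Lambda)^2$, and $q_n^2$ contributes at most $2\Lambda$. The former quantity is bounded both by $C\Lambda$ and by $e^{C\alpha_j\sqrt\Lambda}$. Since $\sum_j\alpha_j\le1$, a suitable constant in $Q$ gives, for every $w$,
$$\mathbb E\|\nabla f_0(w,x)\|^2\le Q,\qquad b+\mathbb E\|D^2f_0(w,x)\|\le Q.\tag{5}$$

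**Segments avoid the singularities.** Fix $w,w'$ and put $w_s=w+s(w'-w)$. By Tonelli's theorem, almost every token satisfies $\int_0^1q_n(w_s)^2\,ds<\infty$ for all $n$. We show by induction on $n$ that, for such a token, all margins stay positive on the segment.

If this holds for the earlier layers, then $s\mapsto\gamma_k(g_n)$ is Lipschitz. A zero at $s_0$ would make $q_n^2$ at least a positive multiple of $|s-s_0|^{-2}$, which is not integrable. This completes the induction.

So for almost every token, $f$ is $C^1$ with locally Lipschitz gradient near the segment. Let $\mu(w)=\mathbb E\nabla f(w,x)$. Integrating along the segment and using (5) yields
$$\|\mu(w')-\mu(w)\|\le Q\|w'-w\|,\qquad F(w')-F(w)=\int_0^1\langle\mu(w_s),w'-w\rangle\,ds .$$
Hence $\nabla F=\mu$. Since $\Omega$ is deterministic, (5) also bounds the variance by $Q$.

**Descent.** For $\eta\le1/Q$, smoothness gives
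$$\mathbb EF(w^{t+1})\le\mathbb EF(w^t)-\frac\eta2\,\mathbb E\|\nabla F(w^t)\|^2+\frac{\eta^2Q^2}{2B}.$$
Summing bounds the error by $2b/(\eta T)+\eta Q^2/B$. Substitute $\eta=\sqrt{B/T}/Q$. ∎

## D. Proof of Theorem 2

Fix the router and $\eta$. Let $\varepsilon$ be the supremum of the error over problems in $\mathcal P$ with scalar $w$ and differentiable $F$. It suffices to show that $\varepsilon\ge c\Lambda/\sqrt{BT}$. Since $T\ge\Lambda^2$, we may assume $\varepsilon\le1/8$.

Steps 1 and 2 constrain the step size. Step 3 builds a layer to which every gate is sensitive. Steps 4 and 5 show that a successful router must be nearly unbiased on this layer. Step 6 turns the sensitivity into error.

For any one of these problems, write $\varepsilon_t=\mathbb EF'(w^t)^2$. Then $\sum_{t<T}\varepsilon_t\le T\varepsilon$, and some $t_*\in[T/2,T-1]$ has $\varepsilon_{t_*}\le3\varepsilon$.

At most one layer is used, with $\alpha_1=1$. Unused layers have scale zero and constant, well-separated scores. The symbol $\sigma$ denotes a uniform random sign carried by the token, independent of its other components.

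### Step 1. The step size cannot be small

Take $f=\Omega=-\sin(\beta w)$ with $\beta=\min\{1,(\eta T)^{-1/2}\}$. By induction, $0\le\beta w^t\le\beta^2\eta t\le1$. Hence $F'(w^t)^2\ge\beta^2/4$ for all $t<T$. As $\varepsilon\le1/8$, this forces
$$\eta T\ge\frac1{4\varepsilon}\ge2.\tag{6}$$

### Step 2. Noise limits the step size

Consider a problem with $F=w^2/2$ and $\widehat\nabla f=w+\sigma\operatorname{sech}^2(w)Y$. Suppose $Y$ is independent of $\sigma$, and $\mathbb EY^2\ge v$ at every $w$. Since $\operatorname{sech}^4w\ge1-2w^2$,
$$\varepsilon_{t+1}\ge(1-2\eta)\varepsilon_t+\eta^2v(1-2\varepsilon_t)/B .$$
Summing over $t<t_*$ gives $3\varepsilon+2\eta T\varepsilon\ge\eta^2vT/(4B)$. By (6),
$$\eta v\le20\varepsilon B.\tag{7}$$

The problem $f=\sigma\tanh w+w^2/2$ has $v=1$, so
$$\eta\le20\varepsilon B.\tag{8}$$
Together, (6) and (8) give $\varepsilon\ge(80BT)^{-1/2}$. This proves the theorem when $\Lambda$ is at most any fixed constant.

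From now on, assume that $\Lambda$ exceeds a large constant. Then $M$ is large and $K\le\lambda^2\le M^{1/4}$.

### Step 3. A layer to which every gate is sensitive

**Construction.** Define $\theta$ by $\bar\Phi(\theta)=16K/M$. For large $M$,
$$\sqrt{\log M}\le\theta\le\sqrt{2\log M}.$$
Draw $\xi\sim\mathcal N(0,I_M)$. Mark each index with $\xi_m>\theta$ independently with probability $1/2$, and let $u\in\{0,1\}^M$ indicate the marks.

Let $\mathcal G$ be the event that the numbers of marked and of unmarked indices above $\theta$ both lie in $[K,15K]$. Each count is binomial with mean $8K$. Chebyshev's inequality gives $\Pr(\mathcal G)\ge1-16/49\ge1/2$.

The token contains $(\xi,u)$ conditioned on $\mathcal G$, and expert $m$ outputs $u_m$. At an *offset* $y\in\mathbb R$, the scores are
$$g(y)=s\,(\xi+\delta u),\qquad\delta=\frac{41y}\theta,\qquad s=\frac{C_1\sqrt{\log M}}\lambda,$$
where $C_1$ is a large universal constant. The layer outputs $h=u^\top\pi(g(y))\in[0,1]$.

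**Assumption 2 holds at every offset.** Before conditioning on $\mathcal G$, the variables $z_m=\xi_m+\delta u_m$ are independent. Their density is at most
$$\varphi(z)+\tfrac12\varphi(z-\delta)\mathbf 1\{z-\delta>\theta\}.$$
Their survival function $S$ satisfies $S(z)\ge\bar\Phi(z)/2$. When $z-\delta>\theta$, it also satisfies $S(z)\ge\bar\Phi(z-\delta)/2$. By (3), the density is at most $6I(S)$.

Lemma 1 now applies, and conditioning on $\mathcal G$ costs a factor of at most two. Thus $\mathbb E\gamma_k(g(y))^{-2}\le C(\log M)/s^2\le\lambda^2$ for all $k$, once $C_1$ is large.

**Every gate switches.** Let $\Gamma(y)$ be the mean output at offset $y$. We claim that
$$|\Gamma(y)-\mathbf 1\{y>0\}|\le2e^{-41|y|}.\tag{9}$$
Let $y\le0$. On $\mathcal G$, at least $K$ unmarked indices have $z_m>\theta$, so every active index has $z_m>\theta$. Under the unconditioned law, the pairs $(z_m,u_m)$ are independent. For $z_m>\theta$,
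$$\Pr(u_m=1\mid z)\le\frac{\varphi(z_m-\delta)}{\varphi(z_m)}\le e^{\theta\delta}.$$
The gate sees only $z$, and its weights sum to one. Taking expectations under the unconditioned law,
$$\Gamma(y)\le2\,\mathbb E\sum_m\pi_m(sz)\,u_m\mathbf 1\{z_m>\theta\}\le2e^{\theta\delta}.$$

For $y>0$, every active index has $z_m>\theta+\delta$ on $\mathcal G$. In that range,
$$\Pr(u_m=0\mid z)\le\frac{\varphi(z_m)}{\varphi(z_m-\delta)}\le e^{-\theta\delta}.$$
The same argument gives $1-\Gamma(y)\le2e^{-\theta\delta}$. This proves (9).

**A random offset fixes the shape of the switch.** Add to the token an independent logistic variable $Z$, with density $p(y)=e^{-y}/(1+e^{-y})^2$. This density is even and log-concave. It satisfies $|p'|\le p$, $|p''|\le p$ and $p(y+y')\le e^{|y'|}p(y)$.

Set $G(y)=\mathbb E\Gamma(y+Z)$. This function is smooth, with universally bounded derivatives up to order three. Since $\int2e^{-40|y|}dy=1/10$, differentiating under the convolution and using (9) gives
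$$|G'-p|\le p/10,\qquad|G''-p'|\le p/10.\tag{10}$$

On $[-3/2,-1/2]$ we have $p\ge0.14$ and $p'\ge0.24p$. Therefore
$$G'\ge1/8\quad\text{and}\quad G''\ge c\qquad\text{on }[-3/2,-1/2].\tag{11}$$

Let $\Xi(y)=G'(y-1)-G'(-y-1)$. By (11), $\Xi(y)\ge cy$ on $[0,1/2]$. For $y\ge1/2$, log-concavity gives
$$\frac{p(y-1)}{p(y+1)}\ge\frac{p(1/2)}{p(3/2)}\ge\frac32,$$
so $\Xi(y)\ge0$ by (10). In summary,
$$\Xi\text{ is odd},\qquad\Xi\ge0\text{ on }[0,\infty),\qquad\Xi(y)\ge cy\text{ on }[0,1/2].\tag{12}$$

**Parametrization.** Set the offset to
$$y=Z-1+a\omega,\qquad a=\frac{\theta}{164\,s\sqrt K}.$$
Then $a^2\asymp\lambda^2/K\asymp\Lambda$, and we may assume $a\ge1$. Since $\|u\|^2\le15K$, we have $\|\partial g/\partial\omega\|\le1$. The mean output is $H(\omega)=G(a\omega-1)$.

In each problem below, $\omega$ is a constant plus $\pm\tanh w$. The loss $\ell$ is linear in $h\in[0,1]$, with coefficient at most one in absolute value. The regularizer satisfies $|\Omega''|\le2$ and $\Omega\ge\Omega(0)-1$. Hence all these problems belong to $\mathcal P$.

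### Step 4. The backward pass has bounded variance

Assume from now on that $\varepsilon\le a^2/\sqrt{BT}$, since otherwise the theorem is proved.

The backward pass reports $Y=u^\top J(g)\,\partial g/\partial\omega$ as the derivative of $h$ in $\omega$. Put $U(\omega)=\mathbb E_\omega Y$ and $V=\mathbb E_0Y^2$. The variable $Y$ is a function of $(\xi,u,y)$, and $\omega$ enters its law only through the density $p(y+1-a\omega)$. Hence
$$e^{-a|\omega|}V\le\mathbb E_\omega Y^2\le e^{a|\omega|}V .$$

Apply (7) to the problem with $\omega=\tanh w$ and $f=\sigma h+w^2/2$. With (6), this gives
$$V\le80e^a\varepsilon^2BT\le80a^4e^a .$$
In particular, $U$ is well defined. Differentiating the density gives $|U'|\le a\,\mathbb E_\omega|Y|$ and $|U''|\le a^2\,\mathbb E_\omega|Y|$. So there is a number $W=e^{Ca}$ such that, for $|\omega|\le2$,
$$\mathbb E_\omega Y^2,\ |U|,\ |U'|,\ |U''|,\ |H'|,\ |H''|,\ |H'''|\ \le W.$$

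### Step 5. The backward pass is nearly unbiased

Let $\Delta=H'-U$ be the bias. Fix $\omega_0\in[-1,1]$ and put $\beta=1/(4W)$. Consider the problem
$$\omega=\omega_0+\tanh w,\qquad f=\beta h+\Omega(w),\qquad\Omega(w)=\frac{w^2}2-\beta\int_{\omega_0}^{\omega}U .$$

Here $\widehat\nabla f=w+\beta\operatorname{sech}^2(w)(Y-U(\omega))$, which has mean $w$ and variance at most one. By (8), $\eta\le20a^2\sqrt{B/T}\le1$. Thus
$$\mathbb E(w^{t+1})^2\le(1-\eta)\,\mathbb E(w^t)^2+\eta^2/B .$$
By induction and (8), $\mathbb E(w^t)^2\le\eta/B\le20\varepsilon$ for all $t$.

The true gradient is $F'(w)=w+\beta\operatorname{sech}^2(w)\Delta(\omega)$, which is $2$-Lipschitz. Hence $F'(0)^2\le2F'(w^t)^2+8(w^t)^2$. Taking expectations and averaging over $t$ gives $\beta^2\Delta(\omega_0)^2\le162\varepsilon$.

It follows that $|\Delta|\le52W\sqrt\varepsilon$ on $[-1,1]$. Since $|\Delta''|\le2W$, Taylor's formula with step $\varepsilon^{1/4}$ gives $|\Delta'|\le105W\varepsilon^{1/4}$ on the same interval.

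Recall that $\varepsilon\le a^2/\sqrt T$ and $T\ge e^{C\sqrt\Lambda}$. If the constant in this last condition is large enough, then
$$|\Delta|\le1/40,\qquad|\Delta'|\le1\qquad\text{on }[-1,1].\tag{13}$$
The same choice makes $a^2\varepsilon$ smaller than any prescribed constant.

### Step 6. A sharp and noisy minimum

Take $\omega=\sigma\tanh w$ and $f=h+w^2/2$. Then
$$F'(w)=w+\tfrac a2\operatorname{sech}^2(w)\,\Xi(a\tanh w).$$
By (12), $|F'(w)|\ge|w|$ everywhere, and $|F'(w)|\ge ca^2|w|$ for $|w|\le1/(2a)$.

Define a convex function $\psi$ by $\psi(0)=0$ and
$$\psi'(w)=\operatorname{sign}(w)\min\{a^2|w|,\,1/a\}.$$
Let $\mathcal I=[-1/(2a^3),\,1/(2a^3)]$. The two bounds on $F'$ imply
$$|\psi'|\le C|F'|,\qquad\psi\le|w\psi'|\le CF'^2,\qquad\mathbf 1\{w\notin\mathcal I\}\le Ca^2F'^2.\tag{14}$$

**Drift.** Let $\widehat g$ be the minibatch gradient at $w$. Its mean is
$$\mu(w)=w+\tfrac12\operatorname{sech}^2(w)\,[U(\tanh w)-U(-\tanh w)].$$
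By (13), $|\mu-F'|\le|w|$. So $|\mu|\le2|F'|$, and (14) gives $|\psi'\mu|\le CF'^2$.

**Noise.** Let $w\in\mathcal I$. By (11) and (13), $U(\pm\tanh w)\ge a/10$. Given the signs $\sigma_1,\dots,\sigma_B$ of the batch, the mean of $\widehat g$ is
$$\mu(w)+\operatorname{sech}^2(w)\,\frac{U(\tanh w)+U(-\tanh w)}2\cdot\frac1B\sum_i\sigma_i .$$
The sum of signs is symmetric, with mean absolute value at least $\sqrt{B/3}$. Jensen's inequality therefore gives $\mathbb E|\widehat g|\ge ca/\sqrt B$.

**One iteration.** Define a convex increasing function $\chi$ on $[0,\infty)$ by $\chi(0)=0$ and $\chi'(v)=\min\{a^2v,1/(2a)\}$. Then $\chi(v)\ge\frac14\min\{a^2v^2,v/a\}$.

For $w\in\mathcal I$, we have $\psi''=a^2$ within distance $1/(2a^3)$ of $w$. So for every real $v$,
$$\psi(w+v)-\psi(w)-\psi'(w)v\ge\chi(|v|).$$
For $w\notin\mathcal I$, the left side is nonnegative by convexity. Take $v=-\eta\widehat g$, apply Jensen's inequality to $\chi$, and use the drift and noise bounds. This gives
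$$\mathbb E\psi(w^{t+1})\ge\mathbb E\psi(w^t)-C\eta\varepsilon_t+c\,\eta\min\Big\{\frac{\eta a^4}B,\frac1{\sqrt B}\Big\}\Pr(w^t\in\mathcal I).$$

**Summation.** By (14), $\mathbb E\psi(w^{t_*})\le C\varepsilon$ and
$$\sum_{t<t_*}\Pr(w^t\in\mathcal I)\ge T/2-Ca^2T\varepsilon\ge T/4 .$$
Sum the one-iteration bound over $t<t_*$, divide by $\eta T\ge2$, and use (6):
$$\varepsilon\ge c\min\Big\{\frac{\eta a^4}B,\frac1{\sqrt B}\Big\}\ge c\min\Big\{\frac{a^4}{\varepsilon BT},\frac1{\sqrt B}\Big\}.$$
Since $T\ge a^4$, either alternative gives $\varepsilon\ge ca^2/\sqrt{BT}$. As $a^2\asymp\Lambda$, the theorem follows. ∎

## E. Proof of Theorem 3

For every $K$ we have $\Lambda\le2\lambda^2$. The condition on $R$ therefore ensures that $T=\lfloor R/(B\,r(K))\rfloor$ is large enough for Theorems 1 and 2. Moreover,
$$\frac{R}{2r(K)}\le BT\le\frac{R}{r(K)}.$$
Theorem 2 gives, for all $K$,
$$\mathcal E(K)\ge c\Big(1+\frac{\lambda^2}K\Big)\sqrt{\frac{r(K)}R}.\tag{15}$$

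We have $\lambda^2\le K_0\le3\lambda^2$ and $3\le K_0\le M$. At $K=K_0$, therefore, $\Lambda\le2$ and $Q\le C$ at every depth. Theorem 1 gives $\mathcal E(K_0)\le C\sqrt{r(K_0)/R}$, which matches (15).

For $K\le K_0$, substitute $\lambda^2/K\ge K_0/(3K)$ and $r(K)\ge(K/K_0)\,r(K_0)$ into (15). For $K\ge K_0$, use $1+\lambda^2/K\ge1$. These give the two cases of (2).

A minimizer satisfies $\mathcal E(K^*)\le\mathcal E(K_0)$. By (2), $K^*\ge cK_0$ and $r(K^*)\le C\,r(K_0)$. Dividing the latter inequality by $Nr_e$ gives the upper bound on $K^*$. ∎
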